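# Gaussian Approximation and a Model-Free Online Bootstrap for SGD in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study inference for one-pass stochastic gradient descent (SGD) when the dimension $d$ is comparable to the sample size and the step size is of order $1/d$. We prove a dimension-free Berry–Esseen bound for smooth functionals of the last iterate, without assuming convexity, Gaussian covariates or a correct model. We then show that the online multiplier bootstrap is inconsistent in this regime, and that no law of i.i.d. multipliers works for all designs. Our main result is an online resampling scheme that is consistent under the same assumptions as the Gaussian approximation. It runs pairs of SGD chains on overlapping data and extrapolates their disagreement to zero overlap. Its coverage error decays polynomially given any fixed fraction of additional data, and at a logarithmic rate given none. For linear recursions, a second scheme estimates the variance at the parametric rate with no additional data.

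## 1 Introduction

SGD is the standard way to train a model on streaming data, and its output depends on the sample that was drawn. The online multiplier bootstrap (Fang et al., 2018) quantifies this dependence by running copies of the algorithm with randomly weighted updates. Its non-asymptotic theory is well developed for fixed dimension (Samsonov et al., 2024; Sheshukova et al., 2025; Butyrin et al., 2026).

Much less is known when the sample size $n$ is proportional to $d$. For regression estimators in this regime, El Karoui and Purdom (2018) showed that the usual bootstraps and the jackknife fail. Their corrections depend on the law of the design, and they questioned whether a universal resampling method is possible. A closely related problem is to give error bars for the expected risk of a learning algorithm that account for the randomness of the training set (Dietterich, 1998; Nadeau and Bengio, 2003).

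We show that a universal method exists for smooth one-pass SGD. Our contributions are the following.

- We prove a Gaussian approximation for smooth functionals of the last iterate, with constants independent of $d$ (Theorem 2). It covers generalized linear models and two-layer networks under moment conditions on the covariates.
- We compute the limit of the multiplier bootstrap for least squares. No multiplier law, even with rescaling, is valid for two particular designs with identity covariance (Proposition 1).
- We introduce the *overlap bootstrap* and prove its non-asymptotic validity (Theorem 3 and Corollary 1). Its weights are explicit and do not depend on the loss or the data distribution. To our knowledge, it is the first resampling method proved valid for nonlinear SGD with $n\asymp d$.
- For linear recursions, we obtain relative error $O(n^{-1/2})$ for the variance (Theorem 4).

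**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear map. For a random vector $Y$, we set $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. Joint cumulants are denoted by $\kappa(X_1,\dots,X_k)$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

## 2 Related Work

**Gaussian approximation for high-dimensional SGD.** Agrawalla et al. (2025) give a Berry–Esseen bound and a variance estimator for linear functionals of least-squares SGD when $n\gtrsim d^{1+\epsilon}$. Ben Arous et al. (2022) derive scaling limits for summary statistics whose dynamics close asymptotically. Our results allow $n\asymp d$ and nonlinear updates, and need no closure condition. The proof uses backward Kolmogorov functions, as in weak error analysis (Talay and Tubaro, 1990).

**Resampling in high dimension.** Clarté et al. (2024) extend the negative findings of El Karoui and Purdom to regularized regression. The upward bias of the jackknife comes from higher-order terms of the Hoeffding decomposition (Efron and Stein, 1981), and these terms do not vanish in our regime. Disjoint subsamples give unbiased variance estimates for U-statistics of order at most $n/2$ (Wang and Lindsay, 2014). Theorem 4 uses this idea in the paired form of McCarthy (1969). Our extrapolation weights come from the classical optimal recovery formula for bounded analytic functions (Osipenko, 1976). Analytic continuation plays a similar role in population recovery (Polyanskiy et al., 2017).

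**Inference on the risk of an algorithm.** Cross-validation intervals (Bayle et al., 2020) cover the average risk of the fitted models, under stability conditions. Luo and Barber (2024) show that assumption-free black-box tests of the expected risk need many times more data than the training size. We use smoothness of the updates to avoid that requirement.

## 3 High-Dimensional SGD Setting

Let $Z,Z_1,Z_2,\dots$ be i.i.d. We consider the recursion
$$
\theta_t=\theta_{t-1}-\eta\, g_t(\theta_{t-1},Z_t),\qquad t=1,\dots,n, \tag{1}
$$
in $\mathbb R^d$, with coordinates chosen so that $\theta_0=0$. The maps $g_t$ need not be gradients, and their dependence on $t$ allows step size schedules. For a functional $\varphi$, set
$$
F=\varphi(\theta_n),\qquad \mu=\mathbb EF,\qquad \sigma^2=\operatorname{Var}F.
$$
We aim to estimate $\sigma^2$ and to construct a confidence interval for $\mu$.

**Stochastic updates.** A high-dimensional stochastic gradient typically has bounded projections but length of order $\sqrt d$. We capture this with the norm
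$$
\|Y\|_{p,\eta}=\sup_{\|w\|=1}\|\langle w,Y\rangle\|_p+\sqrt\eta\,\|Y\|_p .
$$
When $\eta d\le1$ and $p\ge2$, the second term is at most the first.

**A1.** Each $g_t(\cdot,z)$ is six times continuously differentiable. For every $p\ge2$ there is $K_p$ such that, for all $t,\theta$, all $1\le j\le6$ and all unit vectors $v_1,\dots,v_j$,
$$
\|g_t(0,Z)\|_{p,\eta}\le K_p,\qquad \|\nabla^jg_t(\theta,Z)[v_1,\dots,v_j]\|_{p,\eta}\le K_p .
$$

**A2.** One of the following holds:

- (a) $n\eta\le\tau$.
- (b) For some $a>0$ and all $t,\theta,v$, we have $\mathbb E\|v-\eta\nabla g_t(\theta,Z)v\|^2\le(1-2a\eta)\|v\|^2$.

**A3.** The functional $\varphi$ is $C^6$, with $\|\nabla^j\varphi(\theta)\|\le K(1+\|\theta\|)^K$ for $1\le j\le6$. Moreover, $\sigma^2\ge\eta/K$.

Case (a) includes the proportional regime $n\asymp d\asymp1/\eta$ and involves no convexity. Case (b) allows any horizon.

Throughout, $C$ and the constants in $\lesssim$ depend only on the constants in the assumptions and on the moment order. They never depend on $d$, $n$ or $\eta$. We assume $\eta\le\eta_0$ for a sufficiently small constant of the same kind. We write $|f|_r\lesssim b$ if $f$ is $C^r$ and $\|\nabla^jf(\theta)\|\le Cb(1+\|\theta\|)^C$ for $1\le j\le r$.

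**Examples.** Let $Z=(x,y)$, with $\|x\|_{p,\eta}\lesssim1$ for all $p$. Appendix D verifies A1 in the following cases.

1. *Least squares.* Take $g=x(\langle x,\theta\rangle-y)$, where $y$ has bounded moments.
2. *Two-layer networks.* Take $g=\nabla_\theta\ell(N(\theta,x),y)$, where
$$N(\theta,x)=m^{-1/2}\sum_{i=1}^m b_i\psi(\langle w_i+\theta^{(i)},x\rangle).$$
The width $m$ and the initial weights $w_i$ are arbitrary, and $|b_i|\le1$. The derivatives of $\psi$ and $\ell(\cdot,y)$ of orders 1 to 7 are uniformly bounded. Logistic regression is a special case.
3. *Expected risk.* Train as in Example 2 for $n_1$ steps. Then freeze the weights and add $\ell(N(\theta,x_t),y_t)/(n-n_1)$ to an extra coordinate at each remaining step. Suppose that $n\asymp n-n_1\asymp1/\eta$ and that the initial loss has bounded moments. If $\varphi$ is the extra coordinate, then $F$ is the test error and $\mu$ is the expected risk of the algorithm trained on $n_1$ points. Stacking two such recursions compares two algorithms.

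## 4 Moment Bounds for SGD

### 4.1 Error decomposition

When $\eta\asymp1/d$, the random part of $\theta_t$ can have norm of order one. We therefore cannot linearize around a deterministic path, and use a martingale decomposition instead.

Let $\Theta_{s,t}(\theta)$ be the iterate at time $t$ when (1) is started from $\theta$ at time $s$. For fixed $t\le n$ and a function $f$, define
$$
u_s(\theta)=\mathbb Ef(\Theta_{s,t}(\theta)),\qquad m_s=u_s(\theta_s)-u_{s-1}(\theta_{s-1}).
$$
The $m_s$ are martingale differences, and
$$
f(\theta_t)-\mathbb Ef(\theta_t)=\sum_{s=1}^tm_s. \tag{2}
$$
We denote their conditional moments by $c^{(k)}_s(\theta)=\mathbb E[m_s^k\mid\theta_{s-1}=\theta]$.

### 4.2 Moment bounds

**Theorem 1.** *Assume A1 and A2, and let $t\le n$ and $p\ge2$.*

*(i) If $|f|_2\lesssim1$, then $\|f(\theta_t)-\mathbb Ef(\theta_t)\|_p\lesssim\sqrt\eta$.*

*(ii) If $|f|_4\lesssim1$, then $\big\|\sum_{s\le t}c_s^{(2)}(\theta_{s-1})-\operatorname{Var}f(\theta_t)\big\|_p\lesssim\eta^{3/2}$.*

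*(iii) If $k\in\{3,4\}$ and $|f_i|_{2k-2}\lesssim1$ for $i\le k$, then $|\kappa(f_1(\theta_t),\dots,f_k(\theta_t))|\lesssim\eta^{k-1}$.*

The proof is in Appendix A. Its main observation is that $c_s^{(k)}$ is again a smooth functional, with two fewer derivatives. Each bound can thus be applied to the conditional moments to obtain the next one.

## 5 Gaussian Approximation

**Theorem 2.** *Under A1–A3,*
$$
\sup_{x\in\mathbb R}\big|\mathbb P(F-\mu\le\sigma x)-\Phi(x)\big|\lesssim\eta^{1/5}.
$$

Inference therefore reduces to estimating $\sigma$. We first show that the standard method does not do this.

**Failure of i.i.d. multipliers.** The multiplier bootstrap replaces $g_t$ in (1) by $w_tg_t$. Let the $w_t$ be i.i.d. and independent of the data, from a fixed law with mean one, variance $v>0$ and all moments finite. Denote the resulting statistic by $F^w$.

Consider least squares with $x=R\xi$, where $\xi\sim\mathcal N(0,I_d)$, $y\sim\mathcal N(0,1)$ and $R\ge0$ are independent. In design I, $R=1$. In design II, $R^2$ is uniform on $\{0,2\}$. Both designs have identity covariance. Let $\varphi$ be the first coordinate.

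**Proposition 1.** *Suppose that $d\to\infty$, $\eta d\to\beta_0>0$ and $n\eta\to\tau>0$. Set $\beta=\beta_0\mathbb ER^4$. Conditionally on the data, the law of $(F^w-F)/\sigma$ converges weakly in probability to $\mathcal N(0,\Lambda_v(\beta))$, where*
$$
\Lambda_v(\beta)=(1+v)\,\frac{\int_0^\tau e^{v\beta s}e^{(\beta-2)s}\,ds}{\int_0^\tau e^{(\beta-2)s}\,ds}-1 .
$$
*The function $\Lambda_v$ is strictly increasing, and $\Lambda_v(0)=v$. Hence the usual choice $v=1$ is inconsistent, and no choice of the multiplier law and a deterministic rescaling is consistent for both designs.*

Both results are proved in Appendix B.

**Discussion.** For design I with $\eta=1/d$, $n=2d$ and $v=1$, the bootstrap variance is about $3.6$ times too large. The multipliers add noise to every update, and later updates amplify this noise by a factor that depends on the design. This motivates replicates that have exactly the law of the original run.

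## 6 Overlap Bootstrap for SGD

Fix a fraction $\delta\in(0,1/3]$, a number of levels $J$ and a number of replicates $B$. For $j\le J$, define
$$
q_j=\frac{j\delta}{J},\qquad\rho_j=1-q_j,\qquad a_j=(1-\rho_j^2)\prod_{l\ne j}\frac{\rho_l(1-\rho_j\rho_l)}{\rho_l-\rho_j}. \tag{3}
$$

**Algorithm 1 (overlap bootstrap).** Start chains $\theta^{j,b,+}$ and $\theta^{j,b,-}$ at zero, for $j\le J$ and $b\le B$. For $t=1,\dots,n$:

1. Draw $U_t$ uniformly on $[0,1]$, shared by all chains, and independent uniform signs $\varepsilon_t^1,\dots,\varepsilon_t^B$.
2. Read $Z_t$. If $U_t\le\delta$, also read a fresh observation $Z_t'$.
3. Update $\theta^{j,b,\pm}$ by (1). Use $Z_t'$ if $U_t\le q_j$ and $\varepsilon_t^b=\pm1$, and use $Z_t$ otherwise.

Return
$$
\hat\sigma^2=\sum_{j=1}^Ja_j\hat h_j,\qquad \hat h_j=\frac1{2B}\sum_{b=1}^B\big(\varphi(\theta_n^{j,b,+})-\varphi(\theta_n^{j,b,-})\big)^2 .
$$

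The algorithm makes one pass and needs only evaluations of $g_t$ and $\varphi$. It reads $\delta n$ additional observations on average, whatever $J$ and $B$ are.

**Confidence intervals.** We report $I_\alpha=[F-z_\alpha\hat\sigma,\,F+z_\alpha\hat\sigma]$, where $\hat\sigma=\max(\hat\sigma^2,0)^{1/2}$.

### 6.1 Bootstrap decomposition

Let $F=\sum_{S\subseteq\{1,\dots,n\}}F_S$ be the Hoeffding decomposition. Set
$$
W_k=\sum_{|S|=k}\mathbb EF_S^2,\qquad h(\rho)=\sum_{k=1}^nW_k(1-\rho^k). \tag{4}
$$
Then $h(0)=\sigma^2$, and $|h|\le2\sigma^2$ on the complex unit disc. The next result shows that Algorithm 1 observes $h$ accurately on $[1-\delta,1)$.

**Proposition 2.** *Under A1–A3, for each $j\le J$,*
$$
\mathbb E\hat h_j=h(\rho_j),\qquad \operatorname{Var}\hat h_j\lesssim\eta^2(\eta+B^{-1}).
$$

### 6.2 Bootstrap validity

Set $M=\min(B,1/\eta)$ and assume $M\ge3$. The constants below do not depend on $\delta$, $J$ or $B$.

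**Theorem 3 (bootstrap validity).** *Under A1–A3,*
$$
\Big\|\frac{\hat\sigma^2}{\sigma^2}-1\Big\|_2\le2e^{-\delta J/2}+C\,6^JM^{-1/2}.
$$
*For $J=\lceil(\log M)/4\rceil$, the right-hand side is at most $CM^{-\delta/8}$, and*
$$
\sup_{\alpha\in(0,1)}|\mathbb P(\mu\in I_\alpha)-(1-\alpha)|\lesssim M^{-\delta/12}.
$$

**Proof sketch.** Reversing the signs of one replicate exchanges its two chains, so the differences from distinct replicates are uncorrelated. By the fourth cumulant bound of Theorem 1, their squares are nearly uncorrelated too. This gives Proposition 2. The weights (3) then continue $h$ analytically to zero. Appendix C gives the details.

Under A2(a), the additional data can be dispensed with. Run Algorithm 1 for $n'=n-\lceil2\delta n\rceil$ steps, taking its fresh observations in order from $Z_{n'+1},\dots,Z_n$. Return zero if these run out. Keep the interval centred at $F=\varphi(\theta_n)$.

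**Corollary 1.** *Assume A1, A2(a) and A3. For sufficiently large $M$, take $\delta=12\log\log M/\log M$ and $J=\lceil(\log M)/4\rceil$. The resulting interval uses only $Z_1,\dots,Z_n$, and*
$$
\sup_{\alpha\in(0,1)}|\mathbb P(\mu\in I_\alpha)-(1-\alpha)|\lesssim\frac{\log\log M}{\log M}.
$$

### 6.3 Linear recursions

Suppose now that $g_t(\theta,z)=A(z)\theta-\mathbf b(z)$, that $\varphi(\theta)=\langle u,\theta\rangle$ with $\|u\|=1$, and that $n$ is even. For each replicate $b$, draw independent uniform signs $\varepsilon_i^b$. Run two multiplier chains with weights
$$
w_{2i-1}^{b,\pm}=1\pm\varepsilon_i^b,\qquad w_{2i}^{b,\pm}=1\mp\varepsilon_i^b .
$$
Tying the two weights in each pair cancels the mean drift in the perturbation. Levin et al. (2026) tie multipliers across federated clients for a similar purpose. With outputs $F^{b,\pm}$, define
$$
\tilde\sigma^2=\frac1B\sum_{b=1}^B(F^{b,+}-F)(F-F^{b,-}).
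$$

**Theorem 4.** *In this setting, A1, A2(a) and A3 imply $\|\tilde\sigma^2/\sigma^2-1\|_2\lesssim\sqrt\eta+B^{-1/2}$.*

**Discussion.** Our intervals cover the mean $\mu$, which is the quantity of interest in Example 3. For linear recursions they can also cover the solution $\theta_\star$ of $\mathbb Eg(\theta_\star,Z)=0$. Indeed, A2(b) and Jensen's inequality give
$$
\|\mathbb E\theta_n-\theta_\star\|=\|(I-\eta\,\mathbb EA(Z))^n\theta_\star\|\le e^{-an\eta}\|\theta_\star\|.
$$
If $\|\theta_\star\|\lesssim1$ and $n\eta\ge a^{-1}\log(1/\eta)$, this bias is $O(\eta)$. The coverage bound of Theorem 3 then holds with $\langle u,\theta_\star\rangle$ in place of $\mu$. For well-conditioned least squares satisfying A3, whether or not the linear model is correct, $n\asymp d\log d$ observations therefore suffice.

## 7 Conclusion

Smooth functionals of one-pass SGD remain approximately Gaussian when the dimension is proportional to the sample size. The usual online bootstrap misjudges their variance, but resampling with overlapping data estimates it consistently without a model.

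For nonlinear recursions our exponent $\delta/8$ is small, and we do not know whether it, or the rate in Corollary 1, is optimal. Non-smooth losses and multiple passes over the data are not covered.

## References

- B. Agrawalla, K. Balasubramanian, P. Ghosal (2025). Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv preprint.
- P. Bayle, A. Bayle, L. Janson, L. Mackey (2020). Cross-validation confidence intervals for test error. *NeurIPS*.
- G. Ben Arous, R. Gheissari, A. Jagannath (2022). High-dimensional limit theorems for SGD: effective dynamics and critical scaling. *NeurIPS*.
- B. Butyrin, E. Moulines, A. Naumov, S. Samsonov (2026). Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.
- L. Clarté, A. Vandenbroucque, G. Dalle, B. Loureiro, F. Krzakala, L. Zdeborová (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. *UAI*.
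- T. Dietterich (1998). Approximate statistical tests for comparing supervised classification learning algorithms. *Neural Computation*.
- B. Efron, C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.*
- N. El Karoui, E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *JMLR*.
- Y. Fang, J. Xu, L. Yang (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *JMLR*.
- C. Heyde, B. Brown (1970). On the departure from normality of a certain class of martingales. *Ann. Math. Statist.*
- I. Levin, M. Shuklin, E. Moulines, P. Mangold, S. Samsonov (2026). Gaussian approximation and multiplier bootstrap for federated linear stochastic approximation. arXiv:2605.19629.
- Y. Luo, R. F. Barber (2024). The limits of assumption-free tests for algorithm performance. arXiv preprint.
- P. McCarthy (1969). Pseudo-replication: half samples. *Rev. Int. Statist. Inst.*
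- C. Nadeau, Y. Bengio (2003). Inference for the generalization error. *Machine Learning*.
- K. Osipenko (1976). Best approximation of analytic functions from information about their values at a finite number of points. *Math. Notes*.
- Y. Polyanskiy, A. T. Suresh, Y. Wu (2017). Sample complexity of population recovery. *COLT*.
- S. Samsonov, E. Moulines, Q.-M. Shao, Z.-S. Zhang, A. Naumov (2024). Gaussian approximation and multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation with applications to TD learning. *NeurIPS*.
- M. Sheshukova et al. (2025). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv preprint.
- D. Talay, L. Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*
- Q. Wang, B. Lindsay (2014). Variance estimation of a general U-statistic with application to cross-validation. *Statistica Sinica*.

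# Appendix

## A Proofs for the moment bounds

Set $\omega_{s,t}=e^{-\eta(t-s)}$ under A2(a), and $\omega_{s,t}=e^{-a\eta(t-s)/4}$ under A2(b). In both cases $\omega_{s,t}\le1$ and
$$
\sum_{s\le t}\eta\,\omega_{s,t}\lesssim1. \tag{5}
$$
All random derivatives below are continuous in $\theta$ and locally bounded in $L^2$. They are therefore locally uniformly integrable, which justifies differentiation under the expectation.

**Lemma 1.** *Assume A1 and A2. For $s\le t\le n$, $1\le j\le6$ and unit vectors $v_i$,*
$$
\|\Theta_{s,t}(\theta)\|_p\lesssim1+\|\theta\|,\qquad\|\nabla^j\Theta_{s,t}(\theta)[v_1,\dots,v_j]\|_p\lesssim\omega_{s,t}.
$$
*Consequently, $|f|_r\lesssim1$ with $r\le6$ implies $|u_s|_r\lesssim\omega_{s,t}$.*

*Proof.* We begin with one step. Let $x'=x-\eta H-\eta R$, where $x$ is fixed, $\|H\|_{p,\eta}\lesssim\|x\|$ and $\|R\|_{p,\eta}\lesssim b$ for all $p$. The increment
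$$
\xi=\|x'\|^2-\|x\|^2=-2\eta\langle x,H+R\rangle+\eta^2\|H+R\|^2
$$
satisfies $\|\xi\|_p\lesssim\eta(\|x\|^2+b^2)$. For an integer $p$, the binomial formula gives
$$
\mathbb E\|x'\|^{2p}\le\|x\|^{2p}+p\|x\|^{2p-2}\,\mathbb E\xi+C\eta^2(\|x\|^2+b^2)^p .
$$
Hence
$$
\mathbb E\|x'\|^{2p}\le(1+\lambda\eta)\|x\|^{2p}+C\eta b^{2p} \tag{6}
$$
with $\lambda=C$. If also $\mathbb E\|x-\eta H\|^2\le(1-2a\eta)\|x\|^2$, then
$$
\mathbb E\xi\le-2a\eta\|x\|^2+C\eta(b\|x\|+b^2).
$$
In that case Young's inequality and $\eta\le\eta_0$ give (6) with $\lambda=-pa$.

For the state, apply (6) conditionally on the past, with
$$
H=\int_0^1\nabla g_t(rx,Z_t)x\,dr,\qquad R=g_t(0,Z_t),\qquad b=1.
$$
Under A2(b), Minkowski's inequality gives the additional condition on $H$. Iterating proves the first bound in both cases.

For the derivatives, write $X_t^S=\nabla^{|S|}\Theta_{s,t}(\theta)[(v_i)_{i\in S}]$ for nonempty $S\subseteq\{1,\dots,j\}$. Faà di Bruno's formula gives
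$$
X_t^S=X_{t-1}^S-\eta\nabla g_t[X_{t-1}^S]-\eta\sum_{\pi}\nabla^{|\pi|}g_t\big[(X_{t-1}^T)_{T\in\pi}\big].
$$
Here $\pi$ ranges over partitions of $S$ into at least two blocks, and the derivatives are evaluated at $(\Theta_{s,t-1}(\theta),Z_t)$. Thus (6) applies conditionally, with $b=\sum_\pi\prod_{T\in\pi}\|X_{t-1}^T\|$.

We use induction on $|S|$. For $|S|=1$ we have $b=0$. Otherwise, the induction hypothesis and Hölder's inequality give $\mathbb Eb^{2p}\lesssim\omega_{s,t-1}^{2p}$. Since $\|X_s^S\|\le1$,
$$
\mathbb E\|X_t^S\|^{2p}\le e^{\lambda\eta(t-s)}+C\eta\sum_{l=s+1}^te^{\lambda\eta(t-l)}\omega_{s,l-1}^{2p}\lesssim\omega_{s,t}^{2p}.
$$
The last step uses $n\eta\le\tau$ in case (a). In case (b) it uses $\lambda=-pa$ and $\omega_{s,t}^{2p}=e^{-pa\eta(t-s)/2}$.

The claim on $u_s$ follows from Faà di Bruno's formula and Hölder's inequality, because every term contains at least one derivative of $\Theta_{s,t}$. ∎

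**Lemma 2.** *Assume A1. Let $0\le r\le4$ and $|u|_{r+2}\lesssim1$, and set $D(\theta,z)=u(\theta-\eta g_t(\theta,z))-u(\theta)$. For $0\le j\le r$ and unit vectors $v_i$,*
$$
\|\nabla^jD(\theta,Z)[v_1,\dots,v_j]\|_p\lesssim\eta(1+\|\theta\|)^C .
$$

*Proof.* By Faà di Bruno's formula, this derivative is a sum over partitions $\pi$ of $\{1,\dots,j\}$ of terms $\Psi(x+Y)-\Psi(x)$, where
$$
\Psi\big(\theta,(y_T)_{T\in\pi}\big)=\nabla^{|\pi|}u(\theta)\big[(y_T)_{T\in\pi}\big],\qquad
Y=-\eta\Big(g_t,\big(\nabla^{|T|}g_t[(v_i)_{i\in T}]\big)_{T\in\pi}\Big).
$$
The deterministic point is $x=(\theta,(y_T)_T)$, with $y_{\{i\}}=v_i$ and $y_T=0$ for $|T|>1$. For $j=0$ there is a single term, with $\Psi=u$.

The first two derivatives of $\Psi$ have polynomial growth. Taylor's formula therefore gives
$$
|\Psi(x+Y)-\Psi(x)|\le|\langle\nabla\Psi(x),Y\rangle|+C\|Y\|^2(1+\|x\|+\|Y\|)^C .
$$
By A1, $\|Y\|_{p,\eta}\lesssim\eta(1+\|\theta\|)$. Up to the factor $1+\|\theta\|$, fixed projections of $Y$ are thus $O(\eta)$ in every $L^p$, and its length is $O(\sqrt\eta)$. Both terms have the required size. ∎

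**Proof of Theorem 1.** Write $\omega=\omega_{s,t}$. Given $\theta_{s-1}=\theta$, the increment $m_s$ equals $D(\theta,Z_s)-\mathbb ED(\theta,Z)$, where $D$ is built from $u_s$ and $g_s$. Lemmas 1 and 2, the product rule and Hölder's inequality show that $|f|_{r+2}\lesssim1$ implies
$$
\|m_s\|_p\lesssim\eta\omega,\qquad|c_s^{(k)}|_r\lesssim(\eta\omega)^k\quad(k=2,3). \tag{7}
$$

*Part (i).* Burkholder's inequality gives $\|\sum_sm_s\|_p^2\lesssim\sum_s\|m_s\|_p^2$. By (5) and (7), this is $O(\eta)$.

*Part (ii).* Apply (i) at time $s-1$ to $c_s^{(k)}/(\eta\omega)^k$. This gives
$$
\big\|c_s^{(k)}(\theta_{s-1})-\mathbb Em_s^k\big\|_p\lesssim\sqrt\eta\,(\eta\omega)^k. \tag{8}
$$
Summing over $s$ with $k=2$ proves (ii).

*Part (iii).* Cumulants are symmetric and multilinear, so by polarization it suffices to treat equal functions. Let $S_s=\sum_{l\le s}m_l=u_s(\theta_s)-\mathbb Ef(\theta_t)$. This variable is centred, and $\|S_s\|_p\lesssim\sqrt\eta$. Below, $c_s^{(k)}$ is evaluated at $\theta_{s-1}$.

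For $k=3$, telescoping gives
$$
\mathbb ES_t^3=\sum_s\big(3\,\mathbb E[S_{s-1}c_s^{(2)}]+\mathbb Em_s^3\big).
$$
Each summand is $O(\eta^3\omega)$ by (7) and (8). The sum is $O(\eta^2)$ by (5).

For $k=4$, we have
$$
\mathbb ES_t^4=\sum_s\big(6\,\mathbb E[S_{s-1}^2c_s^{(2)}]+4\,\mathbb E[S_{s-1}c_s^{(3)}]+\mathbb Em_s^4\big).
$$
The last two terms are $O(\eta^4\omega)$. With $V_s=\mathbb ES_s^2$, the first satisfies
$$
\mathbb E[S_{s-1}^2c_s^{(2)}]=V_{s-1}(V_s-V_{s-1})+\kappa\big(u_{s-1}(\theta_{s-1}),u_{s-1}(\theta_{s-1}),c_s^{(2)}\big).
$$
By (7), $|c_s^{(2)}|_4\lesssim(\eta\omega)^2$. The case $k=3$ then bounds this cumulant by $C\eta^4\omega$. Finally,
$$
6\sum_sV_{s-1}(V_s-V_{s-1})=3V_t^2-3\sum_s(V_s-V_{s-1})^2=3V_t^2+O(\eta^3).
$$
Hence $|\mathbb ES_t^4-3V_t^2|\lesssim\eta^3$. ∎

**Stacking.** Consider a fixed number of recursions that satisfy A1 and the same case of A2. Suppose that their joint inputs are i.i.d. over time, with arbitrary dependence within a step. Their concatenation is again of the form (1). It satisfies A1 by the triangle inequality, and it inherits A2. Theorems 1 and 2 therefore apply to functionals of several coupled runs.

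## B Normal approximation

**Proof of Theorem 2.** We use the following bound of Heyde and Brown (1970). If $X_s$ are martingale differences with $\sum_s\mathbb EX_s^2=1$, then, for a universal constant $C$,
$$
\sup_x\Big|\mathbb P\Big(\sum_sX_s\le x\Big)-\Phi(x)\Big|\le C\Big(\sum_s\mathbb EX_s^4+\mathbb E\Big(\sum_s\mathbb E[X_s^2\mid\mathcal F_{s-1}]-1\Big)^2\Big)^{1/5}.
$$
Take $X_s=m_s/\sigma$ in (2), with $f=\varphi$ and $t=n$. By (5), (7) and Theorem 1(ii), both terms inside the outer parentheses are $O(\eta^3/\sigma^4)=O(\eta)$. ∎

**Proof of Proposition 1.** Consider two chains $\theta,\theta'$ on the same data, with mean-one multipliers satisfying $\mathbb Ew_tw_t'=r$. Both chains are centred. By rotation invariance, $\mathbb E\theta_t\theta_t'^\top=c_tI$. Since $\mathbb E(xx^\top)^2=(d+2)\,\mathbb ER^4\,I$ and $y$ is centred and independent of $x$,
$$
c_t=\big(1-2\eta+r\eta^2(d+2)\mathbb ER^4\big)c_{t-1}+r\eta^2,\qquad c_0=0.
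$$
It follows that
$$
c_n/\eta\to\Gamma(r):=r\int_0^\tau e^{(r\beta-2)s}\,ds.
$$

Let $w$ and $w'$ now be independent multiplier sequences. The variances of $F^w$ and $F^{w'}$ correspond to $r=1+v$. The variance of $F$, and all covariances between distinct members of $\{F,F^w,F^{w'}\}$, correspond to $r=1$. The covariance matrix of $(F^w-F,\,F^{w'}-F)/\sigma$ therefore tends to
$$
\big(\Gamma(1+v)/\Gamma(1)-1\big)I_2=\Lambda_v(\beta)I_2.
$$

Apply Theorem 2 to the stacked chains. By the Cramér–Wold device, the two coordinates converge to independent Gaussians. Let $G_n(x)$ be the conditional distribution function of $(F^w-F)/\sigma$, and let $G(x)$ be that of $\mathcal N(0,\Lambda_v(\beta))$. Then $\mathbb EG_n(x)\to G(x)$ and $\mathbb EG_n(x)^2\to G(x)^2$. Hence $G_n(x)\to G(x)$ in probability.

The ratio in $\Lambda_v$ is the mean of $e^{v\beta s}$ under the density proportional to $e^{(\beta-2)s}$ on $[0,\tau]$. This law increases stochastically with $\beta$. The integrand increases with $s$, and strictly with $\beta$ when $s>0$. Thus $\Lambda_v$ is strictly increasing. The two designs have $\beta=\beta_0$ and $\beta=2\beta_0$, so their limits differ. ∎

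## C Bootstrap validity

**Proof of Proposition 2.** Fix $j$, and set $D_b=\varphi(\theta_n^{j,b,+})-\varphi(\theta_n^{j,b,-})$.

Condition on all $U_t$ and all signs. Each of the two chains then reads an i.i.d. sequence, so each output has mean $\mu$ and variance $\sigma^2$. The two sequences agree on $T=\{t:U_t>q_j\}$ and are independent elsewhere. The conditional covariance of the outputs is therefore
$$
\operatorname{Var}\mathbb E[F\mid(Z_t)_{t\in T}]=\sum_{\emptyset\ne S\subseteq T}\mathbb EF_S^2 .
$$
Since $\mathbb P(S\subseteq T)=\rho_j^{|S|}$, we obtain $\mathbb ED_b=0$ and $\mathbb ED_b^2=2h(\rho_j)$.

Replacing $\varepsilon^1$ by $-\varepsilon^1$ preserves the joint law, changes the sign of $D_1$ and leaves $D_2$ unchanged. Hence $\mathbb ED_1D_2=0$.

Now stack the four chains of replicates 1 and 2. Their inputs $(Z_t,Z_t',U_t,\varepsilon_t^1,\varepsilon_t^2)$ are i.i.d., where for the analysis we define $Z_t'$ even when it is not read. Theorem 1 gives $\mathbb ED_1^4\lesssim\eta^2$ and
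$$
\operatorname{Cov}(D_1^2,D_2^2)=\kappa(D_1,D_1,D_2,D_2)+2(\mathbb ED_1D_2)^2=O(\eta^3).
$$
The replicates are exchangeable, so $\operatorname{Var}\hat h_j\lesssim\eta^2/B+\eta^3$. ∎

**Proof of Theorem 3.** Write
$$
\hat\sigma^2-\sigma^2=\Big(\sum_ja_jh(\rho_j)-h(0)\Big)+\sum_ja_j\big(\hat h_j-h(\rho_j)\big).
$$
By (4) and Lemma 3 below, the first term is at most $2\sigma^2e^{-\delta J/2}$ in absolute value. By Lemma 3 and Proposition 2, the second has $L^2$ norm at most $C6^J\eta M^{-1/2}$. Dividing by $\sigma^2\ge\eta/K$ proves the first claim.

For $J=\lceil(\log M)/4\rceil$, we have $e^{-\delta J/2}\le M^{-\delta/8}$. Since $(\log6)/4<0.45$ and $\delta\le1/3$, also
$$
6^JM^{-1/2}\le6M^{-1/20}\le6M^{-\delta/8}.
$$

Set $x=M^{-\delta/12}$. We may assume $x\le1/2$, since otherwise the coverage bound is trivial. Chebyshev's inequality gives
$$
\mathbb P(|\hat\sigma^2/\sigma^2-1|>x)\lesssim M^{-\delta/4}x^{-2}=x.
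$$
Outside this event, $\hat\sigma/\sigma\in[1-x,1+x]$. Up to an error $O(x)$, the coverage thus lies between the two probabilities $\mathbb P(|F-\mu|\le(1\pm x)z_\alpha\sigma)$. By Theorem 2, both equal $1-\alpha+O(x+\eta^{1/5})$, uniformly in $\alpha$. Finally, $\eta^{1/5}\le x$. ∎

**Proof of Corollary 1.** We first compare the variances at times $n'$ and $n$. Let $D=\varphi(\theta_t)-\varphi(\theta_{t-1})$ and $\bar D(\theta)=\mathbb E[D\mid\theta_{t-1}=\theta]$. Lemmas 1 and 2 give $\mathbb ED^2\lesssim\eta^2$ and $|\bar D|_2\lesssim\eta$. By Theorem 1(i),
$$
\operatorname{Var}\varphi(\theta_t)-\operatorname{Var}\varphi(\theta_{t-1})=2\operatorname{Cov}\big(\varphi(\theta_{t-1}),\bar D(\theta_{t-1})\big)+\operatorname{Var}D=O(\eta^2).
$$
Summing over all $t$ and using A3 shows that $n\gtrsim1/\eta\ge M$. Summing over $t>n'$ and using A2(a) shows that
$$
\operatorname{Var}\varphi(\theta_{n'})=(1+O(\delta))\sigma^2.
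$$
In particular, for large $M$, A3 holds at time $n'$ with $2K$ in place of $K$.

By Chernoff's bound, the reserved observations run out with probability at most $e^{-\delta n/3}$. Otherwise the output coincides with that of Algorithm 1 run for $n'$ steps with an unlimited reserve. Repeating the last paragraph of the preceding proof bounds the coverage error by
$$
C\big(\delta+M^{-\delta/12}+e^{-\delta n/3}\big).
$$
The choice of $\delta$ gives $M^{-\delta/12}=1/\log M$, which proves the claim. ∎

**Proof of Theorem 4.** Count time in pairs of observations. Write $g_1,g_2$ and $A_1,A_2$ for the maps and matrices of the current pair. The original chain evolves as
$$
\theta\mapsto\theta-\eta(g_1+g_2)(\theta)+\eta^2A_2g_1(\theta).
$$
In each replicate, one chain applies $\theta\mapsto\theta-2\eta g_1(\theta)$ and the other applies $\theta\mapsto\theta-2\eta g_2(\theta)$. Given the signs, the two chains read disjoint data, and their laws do not depend on the signs. Hence $F^{b,+}$ and $F^{b,-}$ are independent.

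The updates are affine, so $\mathbb E[F^{b,\pm}\mid Z_1,\dots,Z_n]=\bar F$, where $\bar F$ is the output of the recursion $\bar\theta\mapsto\bar\theta-\eta(g_1+g_2)(\bar\theta)$.

*Comparison of $F$ and $\bar F$.* The vector $\zeta=(\theta-\bar\theta)/\sqrt\eta$ evolves as
$$
\zeta\mapsto\zeta-\eta(A_1+A_2)\zeta+\eta^{3/2}A_2g_1(\theta).
$$
Let $V$ be either $g_1(0)$ or $A_1v$ with $\|v\|=1$. Conditioning on the first observation of the pair gives
$$
\|\sqrt\eta A_2V\|_{p,\eta}\lesssim\sqrt\eta\,\|V\|_p\lesssim1.
$$
Thus $(\theta,\zeta)$, stacked with the chains of two replicates, satisfies A1 and A2(a). Theorem 1(i), applied to $\langle u,\zeta\rangle$, gives $\operatorname{Var}(F-\bar F)\lesssim\eta^2$.

Moreover, $\|\mathbb EA_1\|\lesssim1$ and $\|\mathbb E[A_2g_1(\theta)]\|\lesssim1$. Taking expectations in the recursion for $\zeta$ gives $\|\mathbb E\zeta\|\lesssim n\eta^{3/2}\lesssim\sqrt\eta$. Hence $|\mathbb E(F-\bar F)|\lesssim\eta$.

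*Mean.* Let $X_b$ and $Y_b$ be the centred versions of $F^{b,+}-F$ and $F-F^{b,-}$. Their $L^4$ norms are $O(\sqrt\eta)$, and the subtracted means are $O(\eta)$. Therefore
$$
\Big\|\tilde\sigma^2-B^{-1}\sum_bX_bY_b\Big\|_2\lesssim\eta^{3/2}.
$$
Using $\operatorname{Cov}(F^{b,+},F^{b,-})=0$, we obtain
$$
\mathbb EX_bY_b=2\operatorname{Cov}(\bar F,F)-\sigma^2=\sigma^2+O(\eta^{3/2}).
$$

*Variance.* Distinct replicates are independent given the data. Every covariance between one of $X_1,Y_1$ and one of $X_2,Y_2$ therefore equals $\pm\operatorname{Var}(F-\bar F)=O(\eta^2)$. By Theorem 1(iii),
$$
\operatorname{Cov}(X_1Y_1,X_2Y_2)=\kappa(X_1,Y_1,X_2,Y_2)+O(\eta^4)=O(\eta^3).
$$
Since $\operatorname{Var}(X_1Y_1)\lesssim\eta^2$, we get $\|\tilde\sigma^2-\sigma^2\|_2\lesssim\eta^{3/2}+\eta B^{-1/2}$. Dividing by $\sigma^2$ completes the proof. ∎

## D Technical results

**Lemma 3.** *The weights (3) satisfy $\sum_j|a_j|\le6^J$. For every polynomial $h$,*
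$$
\Big|h(0)-\sum_ja_jh(\rho_j)\Big|\le e^{-\delta J/2}\max_{|z|=1}|h(z)| .
$$

*Proof.* The Blaschke product $\mathcal B(z)=\prod_l(\rho_l-z)/(1-\rho_lz)$ has modulus one on the unit circle. Its zeros $\rho_j$ are simple, and direct differentiation gives $a_j=-\mathcal B(0)/(\rho_j\mathcal B'(\rho_j))$. By the residue theorem,
$$
h(0)-\sum_ja_jh(\rho_j)=\frac{\mathcal B(0)}{2\pi i}\oint_{|z|=1}\frac{h(z)}{z\,\mathcal B(z)}\,dz .
$$
Since $\mathcal B(0)=\prod_l(1-q_l)\le e^{-\delta J/2}$, the error bound follows.

For the weights, use $1-\rho_j\rho_l\le q_j+q_l$ to get
$$
|a_j|\le2q_j\prod_{l\ne j}\frac{j+l}{|j-l|}=q_j\binom Jj\binom{J+j}j\le\binom Jj2^{J+j}.
$$
The sum over $j$ is at most $2^J3^J$. ∎

**Verification of the examples.** For a scalar random variable $S$, Hölder's inequality gives
$$
\|SY\|_{p,\eta}\le\|S\|_{2p}\|Y\|_{2p,\eta}. \tag{9}
$$
This proves A1 in Example 1. If also $\mathbb Exx^\top\succeq\lambda I$, then for unit $v$,
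$$
\mathbb E\|v-\eta xx^\top v\|^2\le1-2\lambda\eta+C\eta^2d .
$$
Thus A2(b) holds with $a=\lambda/2$ when $\eta\le\lambda/(Cd)$.

In Example 2, let $v_1,\dots,v_j$ be unit vectors with blocks $v_l^{(i)}$, where $1\le j\le7$. The inequalities of Hölder and Cauchy–Schwarz give
$$
\|\nabla^jN[v_1,\dots,v_j]\|_p\lesssim m^{-1/2}\sum_i\prod_l\|v_l^{(i)}\|\le1. \tag{10}
$$
If the last argument is left free, then
$$
\|\nabla^jN[v_1,\dots,v_{j-1},\cdot\,]\|\lesssim\|x\|\Big(\frac1m\sum_i\prod_{l<j}\langle v_l^{(i)},x\rangle^2\Big)^{1/2}.
$$
The right-hand side has $L^p$ norm $O(\eta^{-1/2})$. Together with (10), this bounds the norm $\|\cdot\|_{p,\eta}$ of that vector by a constant.

The map $g$ and each of its derivatives are sums of products of one such vector, a bounded derivative of $\ell$, and scalars of the form (10). Inequality (9) now gives A1. The same scalar bounds cover the evaluation steps in Example 3, where the only nonzero coordinate of $g_t$ is $-\ell/(\eta(n-n_1))$. ∎
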